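# The Exact Minimax Regret of Offline Design for Reward Modeling in RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which pairs of completions should be sent to human labelers when all pairs must be chosen before any label is seen. For a linear Bradley–Terry model with features and parameter in the unit ball of $\mathbb R^d$, Scheid et al. (2024) placed the minimax simple regret after $T$ labels between $e^{-5}d/(4\sqrt T)$ and about $30d\sqrt{\log(T)/T}$. We show that it equals $(c+o(1))\,d/\sqrt T$ as $d\to\infty$ and $T/d^2\to\infty$, where
$$c=\Big(\frac1\pi\int_0^\pi\sigma'(2\sin\phi)\,d\phi\Big)^{-1/2}\approx2.445$$
and $\sigma$ is the sigmoid. The D-optimal design used in earlier work does not reach this value: its constant is $2\cosh1\approx3.086$, even with the best estimator. The optimal constant for adaptive procedures is $2$. Our main tool is a sharp Kiefer–Wolfowitz theorem for the logistic model with an unknown parameter. For a parameter of norm at most $S$, the new design also lowers the factor $e^{2S}$ in the leading term of the label complexity to $e^{\sqrt2S}$.

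## 1 Introduction

Reward models for language generation are trained on pairwise human preferences. Candidate pairs are cheap and labels are expensive, so only a small part of the pool is annotated. That part is usually fixed in advance and handed to the labelers as one batch.

Scheid et al. (2024) formalized this choice as simple regret minimization in a contextual dueling bandit. Their algorithm, ODPO, labels pairs according to a D-optimal design. Its expected regret is at most
$$30\,\frac{d+2}{\sqrt T}\sqrt{\log\frac{4T+1}{d^{1-1/d}}}+\frac{31}{\sqrt T}.$$
The logarithm can be removed with the fixed-design bounds of Shah et al. (2016) and Zhu et al. (2023), so the order $d/\sqrt T$ is known. The order does not identify the right design, nor the cost of working offline. Both depend on the leading constant, whose square multiplies the annotation budget.

The difficulty is that the information in a comparison depends on the unknown reward gap. Earlier offline analyses charge every comparison the smallest possible information. We use the fact that a greedy learner can only err on a pair that is nearly tied. A single design can serve all possible ties better than the worst-case curvature suggests, and we compute exactly how much better.

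Our contributions are the following.

- We introduce the *tie-optimal design* (TOD) and prove a Kiefer–Wolfowitz theorem for it (Theorem 1). This gives a non-asymptotic regret bound (Theorem 2 and Corollary 1).
- We prove a lower bound with the same leading constant for all offline procedures, under the assumptions of Scheid et al. (Theorem 4).
- We determine the exact constants of D-optimal sampling and of adaptive sampling, and show that two batches attain the latter.

The table gives the limiting value of $\sqrt T/d$ times the worst-case expected regret when $\|\theta^\star\|\le S$. The quantity $\bar\sigma_S$ is defined in (2).

| Sampling | $S=1$ | $S\le1$ | $S>1$ |
|---|---|---|---|
| D-optimal design | $3.086$ | $2\cosh S$ | $2\cosh S$ |
| **Best offline design** | $\mathbf{2.445}$ | $\bar\sigma_S^{-1/2}$ | between $2\cosh(S/2)$ and $2\cosh(S/\sqrt2)$ |
| Adaptive | $2$ | $2$ | $2$ |

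At $S=1$, the D-optimal design thus needs about 59% more labels than TOD for the same worst-case regret. For $S>1$ we do not determine the offline constant.

## 2 Setting

### 2.1 Background on RLHF

A labeler reads a prompt $x$ with two completions $y,y'$ and reports the better one. In the model of Bradley and Terry (1952), $y$ wins with probability $\sigma(r(x,y)-r(x,y'))$, where $\sigma(z)=1/(1+e^{-z})$. The reward is linear in a known embedding: $r(x,y)=\langle\theta^\star,\psi(x,y)\rangle$. We will use
$$\sigma'(z)=\frac1{4\cosh^2(z/2)},\qquad \sigma'(z)\le e^{|z-z'|}\sigma'(z').\tag{1}$$

### 2.2 Pair Selection as a Dueling Bandit Problem

We use the framework of Scheid et al. (2024). Prompt $n\in[N]$ comes with a finite set $\mathcal A_n\subset\mathbb R^d$ of embedded completions. The available comparisons form the set
$$\mathcal B=\bigcup_{n}(\mathcal A_n-\mathcal A_n)\setminus\{0\}.$$
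A procedure selects $B_1,\dots,B_T\in\mathcal B$, with repetition allowed, and observes $Y_t\sim\mathrm{Ber}(\sigma(\langle\theta^\star,B_t\rangle))$. It then recommends $\hat a_n\in\mathcal A_n$ for each $n$. Its simple regret is
$$\mathrm{Reg}=\max_{n\in[N]}\max_{a\in\mathcal A_n}\langle\theta^\star,a-\hat a_n\rangle .$$

**Assumption 1.** Every $\mathcal A_n$ lies in the unit ball $\mathrm B(0,1)$, and $\theta^\star\in\mathrm B(0,S)$ for a known $S>0$.

Scheid et al. take $S=1$. For a class of possibly randomized procedures, the minimax regret is
$$R(d,T)=\sup_{N,(\mathcal A_n)}\ \inf_{\text{procedure}}\ \sup_{\|\theta^\star\|\le S}\mathbb E[\mathrm{Reg}].$$
We consider three classes, each with an arbitrary recommendation rule:

- $R_{\rm ad}$: the choice of $B_t$ may depend on earlier labels.
- $R_{\rm off}$: all the $B_t$ are chosen before any label is seen.
- $R_{\rm D}$: the procedure is offline and its expected label frequencies form a D-optimal design, that is, a maximizer of $\log\det\sum_b\pi(b)bb^\top$.

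In all asymptotic statements, $S$ is fixed, $d\to\infty$ and $T/d^2\to\infty$. We set
$$\bar\sigma_S=\frac1\pi\int_0^\pi\sigma'(2S\sin\phi)\,d\phi,\qquad 
c_S=\begin{cases}\bar\sigma_S^{-1/2}&\text{if }S\le1,\\ 2\cosh(S/\sqrt2)&\text{if }S>1.\end{cases}\tag{2}$$

### 2.3 Parameter Estimation

Let $\Theta\subseteq\mathrm B(0,S)$ be compact and convex. Except in Section 3.2, we only need $\Theta=\mathrm B(0,S)$. We use the constrained maximum likelihood estimator and the greedy recommendation:
$$\hat\theta\in\operatorname*{argmax}_{\theta\in\Theta}\sum_{t=1}^T\log\sigma\big((2Y_t-1)\langle\theta,B_t\rangle\big),\qquad \hat a_n\in\operatorname*{argmax}_{a\in\mathcal A_n}\langle\hat\theta,a\rangle.\tag{3}$$

A *tie* is a pair $(b,\theta)\in\mathcal B\times\Theta$ with $\langle\theta,b\rangle=0$. Let $\mathcal B_\Theta$ be the set of $b$ that occur in a tie. It equals $\mathcal B$ when $0\in\Theta$. A *design* is a distribution $\pi$ on $\mathcal B_\Theta$, and its Fisher information at $\theta$ is
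$$H(\pi,\theta)=\sum_b\pi(b)\,\sigma'(\langle\theta,b\rangle)\,bb^\top .$$
Matrices are inverted on the span of $\mathcal B_\Theta$, whose dimension is at most $d$.

## 3 Offline and Online Algorithms

### 3.1 TOD: Tie-Optimal Design

Our criterion measures the variance in a direction $b$ only at the parameters for which $b$ is tied:
$$g(\pi)=\max_{(b,\theta)\text{ a tie}}\|b\|^2_{H(\pi,\theta)^{-1}}.$$
Here $\|b\|^2_{H^{-1}}=\sup_v\{2\langle v,b\rangle-v^\top Hv\}$, which may be infinite. This formula shows that $g$ is convex and lower semicontinuous, so it has a minimizer.

> **Algorithm 1: TOD**
> 1. **Input:** the sets $(\mathcal A_n)$, the budget $T$ and the parameter set $\Theta$.
> 2. Compute a design $\pi^\star$ that minimizes $g$.
> 3. Draw $B_1,\dots,B_T$ independently from $\pi^\star$ and have them labeled in one batch.
> 4. Return $\hat\theta$ and $(\hat a_n)$ from (3).

The Kiefer–Wolfowitz theorem and the bound $\sigma'\ge\sigma'(2S)$ show that a D-optimal design has $g(\pi)\le4\cosh^2(S)\,d$. Our first theorem improves this.

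**Theorem 1.** *Let $\Theta=\mathrm B(0,S)$. For every $d$ and every finite $\mathcal B\subset\mathrm B(0,2)$, we have $g(\pi^\star)\le c_S^2\,d$.*

For $S\le1$, no smaller constant is valid in all dimensions, by Theorems 2 and 4 below. Theorem 1 follows by duality from a weighted form of the inequality $\|V\|_F^2\ge(\operatorname{tr}V)^2/\operatorname{rank}V$.

**Lemma 1.** *Let $b_1,\dots,b_n\in\mathrm B(0,2)$ and $\theta_1,\dots,\theta_n\in\mathrm B(0,S)$ satisfy $\langle\theta_i,b_i\rangle=0$ for all $i$. Every real $n\times n$ matrix $V$ of rank at most $d$ satisfies*
$$\sum_{i,j}\sigma'(\langle\theta_i,b_j\rangle)\,V_{ij}^2\ \ge\ \frac{(\operatorname{tr}V)^2}{c_S^2\,d}.$$

Neither $V$ nor the weight matrix is symmetric, and this is the main obstacle. For $S\le1$, we symmetrize $V$, which replaces the weights by their harmonic means. We then bound these means from below by a positive semidefinite kernel. The bound is exact when all the vectors have maximal norm and lie in one plane, which explains the circular average in (2). All proofs are in Appendix A.

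We next control the estimator. Write $H_\star=H(\pi,\theta^\star)$ and $\Delta=\max_{b\in\mathcal B_\Theta}|\langle\hat\theta-\theta^\star,b\rangle|$.

**Lemma 2.** *Suppose that $\theta^\star\in\Theta$ and that the $B_t$ are drawn independently from a design $\pi$ with $g(\pi)\le G$. For $\delta\in(0,1)$, let*
$$\varepsilon=\sqrt{G/T}\,\big(\sqrt d+\sqrt{2\log(2/\delta)}\big),\qquad\omega=\varepsilon\cosh S.$$
*If $\omega\le1/2$, then with probability at least $1-\delta$,*
$$\Delta\le\frac{1+\omega/2}{1-\omega}\,\varepsilon\cosh^3S\qquad\text{and}\qquad\sqrt G\,\|\hat\theta-\theta^\star\|_{H_\star}\le\frac{1+\omega/2}{1-\omega}\,e^{\Delta}\varepsilon .$$

*Decomposition of the regret.* Suppose the regret is positive. It equals $\langle\theta^\star,b\rangle$ for some $b=a-\hat a_n\in\mathcal B$, and $\langle\hat\theta,b\rangle\le0$ by (3). Some $\bar\theta$ on the segment $[\hat\theta,\theta^\star]$ therefore makes $(b,\bar\theta)$ a tie. In particular $\mathrm{Reg}\le\Delta$, and the regret is zero if $\mathcal B_\Theta$ is empty. By Cauchy–Schwarz and (1),
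$$\mathrm{Reg}\le\|b\|_{H(\pi,\bar\theta)^{-1}}\,\|\hat\theta-\theta^\star\|_{H(\pi,\bar\theta)}\le\sqrt{g(\pi)}\;e^{\Delta/2}\,\|\hat\theta-\theta^\star\|_{H_\star}.\tag{4}$$

**Theorem 2.** *Let $\Theta,\pi,G,\varepsilon$ be as in Lemma 2, with no condition on $\omega$, and let $C_S=25\cosh^6S$. For all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}\le\varepsilon+C_S\,\varepsilon^2 .$$
*Moreover, $\mathbb E[\mathrm{Reg}]\le\bar\varepsilon+C_S\bar\varepsilon^2$, where $\bar\varepsilon=\sqrt{G/T}\,(\sqrt d+2)$.*

Taking $G=c_S^2d$ gives our main upper bound.

**Corollary 1.** *Under Assumption 1, for all $d$ and $T$, TOD satisfies*
$$\mathbb E[\mathrm{Reg}]\le c_S\frac{d+2\sqrt d}{\sqrt T}+C_S\,c_S^2\,\frac{(d+2\sqrt d)^2}{T}.$$
*In particular, $R_{\rm off}(d,T)\le(c_S+o(1))\,d/\sqrt T$.*

### 3.2 Two Batches of Labels

One round of feedback lets the learner concentrate on pairs that are almost tied. Let $\lambda=(d^2/T)^{1/3}$. Run TOD with $\lceil\lambda T\rceil$ labels and call the estimate $\hat\theta_1$. Then run TOD afresh with the remaining labels and the parameter set
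$$\Theta_1=\Big\{\theta\in\mathrm B(0,S):\ \max_{b\in\mathcal B}|\langle\theta-\hat\theta_1,b\rangle|\le\sqrt\lambda\Big\}.$$

**Theorem 3.** *For every $S$, this procedure has $\mathbb E[\mathrm{Reg}]\le(2+o(1))\,d/\sqrt T$, uniformly under Assumption 1.*

### 3.3 Computing the Design

Evaluating $g$ requires a nonconcave maximization over $\theta$. Up to a small error, that search can be confined to a subspace whose dimension does not depend on $d$.

**Proposition 1.** *Fix $S$ and $\epsilon>0$, and let $\Theta=\mathrm B(0,S)$. A design with $g(\pi)\le(1+\epsilon)g(\pi^\star)$ can be computed with polynomially many, in $d$ and $|\mathcal B|$, real arithmetic operations, evaluations of $\sigma'$ and eigendecompositions.*

The dependence on $\epsilon$ and $S$ in our proof is very large, and we do not claim that the method is practical.

## 4 Lower Bound

The hard instances have two completions per prompt. A few coordinates decide how informative each comparison is, and the others carry the quantity to be estimated.

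Let $\lambda=(d^2/T)^{1/3}\le S/2$ and $\eta^2=\lambda/S$, and write $d=m+k$. To vectors $x\in\mathbb R^m$ and $u\in\mathbb R^k$ of norm at most one, associate the prompt
$$\mathcal A(x,u)=\big\{\pm\big(\sqrt{1-\eta^2}\,x,\ \eta u\big)\big\}.$$
An instance is a finite set $\mathcal P$ of pairs $(x,u)$. For a unit vector $y\in\mathbb R^m$ and $\rho\in(0,1]$, call $\mathcal P$ *$(y,\rho)$-rich* if, whenever $|s|\le2\eta^2$ and $\|u'\|=\rho$, some $(x,u)\in\mathcal P$ satisfies
$$|\langle y,x\rangle-s|+\|u-u'\|\le1/T.$$

**Lemma 3.** *Let $\mathcal P$ be $(y,\rho)$-rich. Consider any procedure, and let $(x_t,u_t)$ be the prompt of its $t$-th query. Put*
$$\iota(y)=\sup_{\|\theta\|\le S}\frac1T\,\mathbb E_\theta\sum_{t=1}^T\sigma'(2S\langle y,x_t\rangle).$$
*Then*
$$\sup_{\|\theta^\star\|\le S}\mathbb E[\mathrm{Reg}]\ \ge\ \frac{\rho\,(k-1)}{\sqrt{T\,(e^{4\lambda}\iota(y)+3\lambda)}}-\frac{2S}T .$$

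An offline procedure chooses the $x_t$ without knowing $y$. When $y$ and the $x_t$ lie on a circle, the average of $\iota(y)$ is exactly $\bar\sigma_S$.

**Theorem 4.** *For every $S>0$,*
$$\frac{\sqrt T}d R_{\rm off}\ge\max\big\{\bar\sigma_S^{-1/2},\,2\cosh(S/2)\big\}-o(1),$$
$$\frac{\sqrt T}dR_{\rm D}\ge2\cosh S-o(1),\qquad\frac{\sqrt T}dR_{\rm ad}\ge2-o(1).$$

These bounds combine with Corollary 1, with Theorem 2 for $G=4\cosh^2(S)\,d$, and with Theorem 3.

**Corollary 2.** *For $S\le1$,*
$$R_{\rm off}(d,T)=(1+o(1))\,\frac d{\sqrt{\bar\sigma_S\,T}},$$
*and TOD attains this value. For every $S$,*
$$R_{\rm D}(d,T)=(2\cosh S+o(1))\frac d{\sqrt T},\qquad R_{\rm ad}(d,T)=(2+o(1))\frac d{\sqrt T}.$$

The lower bound on $R_{\rm D}$ also applies to ODPO run with an exact design on at most $d(d+1)/2$ points, because its rounding adds only $o(T)$ labels. Since $\bar\sigma_S$ is of order $1/S$ for large $S$, Theorem 4 shows that the formula for $R_{\rm off}$ cannot hold for all $S$.

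## 5 Related Work

The closest work is Scheid et al. (2024), from which we take the model, the regret and the use of a design followed by a greedy likelihood estimate. Mukherjee et al. (2024) extend D-optimal design to ranked lists, and Kim et al. (2026) use a preferential G-optimal design within on-policy training. Han et al. (2026) derive a trace criterion for the RLHF optimality gap. For linear bandits with Gaussian noise, Maiti et al. (2026) characterize non-adaptive sample complexity up to constants through a Gaussian width. In their model the information does not depend on the parameter, so the question answered by Theorem 1 does not arise.

Adaptive learners are known to escape the worst-case curvature of the sigmoid (Faury et al., 2020; Liu et al., 2026). Jun et al. (2021) and Mason et al. (2022) compute logistic designs after a warm-up phase. Section 3.2 follows that idea, and its contribution is the exact constant. Das et al. (2024) study adaptive preference collection for the regret on the worst prompt. Designs that are minimax over a parameter region are classical for binary responses (Sitter, 1992). We know of no earlier sharp bound of the form of Theorem 1, and of no exact minimax constant for the present problem.

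Several proof ideas come from elsewhere. Bounding an energy from below by a positive semidefinite kernel is the method of Delsarte et al. (1977) and Yudin (1992). Lemma 4 combines Tsirelson's (1980) representation of inner products by anticommuting matrices with an inertia argument of the kind used by Wocjan and Elphick (2018). Lemma 2 is a self-concordance analysis in the style of Bach (2010). Lemma 3 uses the entropic form of the van Trees inequality, due to Efroimovich (see Aras et al., 2019).

## 6 Conclusion

In the model of Scheid et al. (2024), the minimax simple regret of offline pair selection is $(c_1+o(1))\,d/\sqrt T$ with $c_1\approx2.445$. It is attained by a design that controls the variance only at ties. D-optimal sampling is strictly worse, and a second batch of labels is strictly better. These are worst-case statements, and the hard instances contain very many prompts. The main open question is the offline constant for $S>1$, whose exponential growth rate we place between $1/2$ and $1/\sqrt2$.

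## A Proofs

The published results (B1)–(B5) are stated in Appendix B.

### A.1 Preliminary Lemmas

For $u\ge0$, let $f(u)=\cosh^2(S\sqrt u)$ and $h=1/f$. The product formula for $\cosh$ gives
$$h(u)=\prod_{l\ge0}\Big(1+\frac{S^2u}{\pi^2(l+1/2)^2}\Big)^{-2}=\mathbb E\,e^{-\Lambda u},\tag{5}$$
where $\Lambda=\sum_lS^2\gamma_l/(\pi^2(l+1/2)^2)$ and the $\gamma_l$ are independent $\mathrm{Gamma}(2,1)$ variables. Hence $h''$ is nonincreasing. Since $e^{-\Lambda\sin^2\phi}=e^{-\Lambda/2}e^{(\Lambda/2)\cos2\phi}$, we also get
$$h(\sin^2\phi)=\sum_{l\ge0}\alpha_l\cos2l\phi,\qquad\alpha_l\ge0,\quad\sum_{l\ge0}\alpha_l=1,\quad\alpha_0=4\bar\sigma_S.\tag{6}$$
If $S\le1$, then $h(u)=1-\tanh^2(S\sqrt u)\ge1-u$, so $\alpha_0\ge1/2$.

**Lemma 4.** *Let $W$ be real symmetric with $\operatorname{tr}W\ge0$ and at most $d$ positive eigenvalues. Let $K$ be the Gram matrix of real unit vectors. Then $\sum_{i,j}W_{ij}^2$ and $\sum_{i,j}(1+K_{ij})W_{ij}^2$ are both at least $(\operatorname{tr}W)^2/d$.*

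*Proof.* The first bound is Cauchy–Schwarz applied to the positive eigenvalues. It also holds for Hermitian matrices.

Write $K_{ij}=\langle v_i,v_j\rangle$. Tensor products of Pauli matrices provide traceless Hermitian matrices $\Gamma_r$ of some size $2M$ with $\Gamma_r\Gamma_s+\Gamma_s\Gamma_r=2\delta_{rs}I$. Then $P_i=\frac12(I+\sum_rv_{i,r}\Gamma_r)$ is an orthogonal projector of rank $M$, and $\operatorname{tr}(P_iP_j)=M(1+K_{ij})/2$.

Write $P_i=Q_iQ_i^*$ with $Q_i^*Q_i=I_M$. The block matrix $\widetilde W=(W_{ij}Q_i^*Q_j)_{i,j}$ is a compression of $W\otimes I_{2M}$, so it has at most $2Md$ positive eigenvalues. Its trace is $M\operatorname{tr}W$. The first bound, applied to $\widetilde W$, gives
$$\frac M2\sum_{i,j}(1+K_{ij})W_{ij}^2=\|\widetilde W\|_F^2\ge\frac{M^2(\operatorname{tr}W)^2}{2Md}.\qquad\square$$

**Lemma 5.** *Let $S\le1$. Let $\zeta,\xi\in\mathbb C$ satisfy $|\zeta|+|\xi|\le1$, and put $s=\operatorname{Im}\zeta$, $t=\operatorname{Im}\xi$. Then*
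$$\alpha_0+\sum_{l\ge1}\alpha_l\operatorname{Re}(\zeta^{2l}+\xi^{2l})\ \le\ \frac2{f((s+t)^2)+f((s-t)^2)}.\tag{7}$$

*Proof.* Set
$$p=|\zeta|^2,\quad q=|\xi|^2,\quad D=1-p-q,\quad u=s^2+t^2,\quad w=2|st|,\quad\varrho=2\sqrt{pq}.$$
Then $w\le\varrho\le\min(D,1-D)\le1/2$. By continuity we may assume $|\zeta|+|\xi|<1$ and $u>0$.

*Step 1: the left side is an expectation.* Consider
$$\nu(\phi)=\frac{1-p^2}{|1-\zeta^2e^{-2\mathrm i\phi}|^2}+\frac{1-q^2}{|1-\xi^2e^{-2\mathrm i\phi}|^2}-1 .$$
The first Poisson kernel is at least $(1-p)/(1+p)\ge1-|\zeta|$, and the second is at least $1-|\xi|$. So $\nu(\phi)\,d\phi/\pi$ is a probability measure on $[0,\pi]$. Under it, $\mathbb E\cos2l\phi=\operatorname{Re}(\zeta^{2l}+\xi^{2l})$ for $l\ge1$. By (6), the left side of (7) is $\mathbb E\,h(X)$ with $X=\sin^2\phi$.

*Step 2: two moments.* We have
$$\mathbb E\cos2\phi=p+q-2u,\qquad\mathbb E\cos4\phi=p^2+q^2-8(ps^2+qt^2)+8(s^4+t^4).$$
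Since $X-u=(1-2u-\cos2\phi)/2$, it follows that $\mathbb E(X-u)=D/2$ and
$$\mathbb E(X-u)^2=\frac D4+\frac{D^2}8-\frac{pq}4+pt^2+qs^2-2s^2t^2\ \le\ \frac D4+\frac{D^2}8+\frac{3\varrho^2}{16}-\frac{w^2}4.\tag{8}$$
The inequality is $(p-s^2)(q-t^2)\ge0$.

*Step 3: upper bound on the left side.* Let $A=-h'(u)$. Because $h''$ is nonincreasing, the ratio $(h(X)-h(u)+A(X-u))/(X-u)^2$ is nonincreasing in $X\ge0$. It is therefore at most its value at $X=0$, which is $A_2=(1-h(u)-Au)/u^2$.

Put $r=S\sqrt u\le1$ and $\chi=\sinh(2r)/(2r)\ge1$. Then $f'(u)=S^2\chi$ and $f(u)^2-f(u)=r^2\chi^2$. Thus $A=h(u)^2S^2\chi$ and $1-h(u)=h(u)^2r^2\chi^2$. Since $(\chi-1)/r^2$ increases with $r$,
$$\frac{A_2}A=S^2\,\frac{\chi-1}{r^2}\le\frac{\sinh2}2-1<\frac89 .$$
We conclude that
$$\mathbb E\,h(X)\le h(u)-\frac{AD}2+\frac{8A}9\,\mathbb E(X-u)^2 .$$

*Step 4: lower bound on the right side.* The numbers $(s\pm t)^2$ are $u+w$ and $u-w$, and they lie in $[0,1]$. The power series of $f$ has nonnegative coefficients, so on $[0,1]$ we have $f''\le S^4(2\cosh2-\sinh2)/4\le S^4$. The right side of (7) is therefore at least
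$$\frac1{f(u)+S^4w^2/2}\ge h(u)-\frac{h(u)^2S^4w^2}2\ge h(u)-\frac{Aw^2}2 .$$

*Step 5: comparison.* It remains to show that $\frac89\mathbb E(X-u)^2+w^2/2\le D/2$. By (8), the left side is at most
$$\frac{2D}9+\frac{D^2}9+\frac{\varrho^2}6+\frac{5w^2}{18}\ \le\ \frac D9\,(2+D+4\varrho)\ \le\ \frac D9\,(3+3\varrho)\ \le\ \frac D2 .$$
We used, in this order, $w^2\le\varrho^2\le\varrho D$, then $D+\varrho\le1$, then $\varrho\le1/2$. $\square$

### A.2 Proofs for Section 3

**Proof of Lemma 1.** Replacing $V$ by $-V$ if needed, assume $\operatorname{tr}V\ge0$. Put $x_i=b_i/2$ and $y_i=\theta_i/S$. Give each of these $2n$ vectors one new coordinate of its own so that it has unit norm. This changes no $\langle y_i,x_j\rangle$, and each pair $(x_i,y_i)$ is now orthonormal. By (1), we must bound from below
$$\mathcal E=4\sum_{i,j}\sigma'(\langle\theta_i,b_j\rangle)V_{ij}^2=\sum_{i,j}h(\langle y_i,x_j\rangle^2)\,V_{ij}^2 .$$

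*The case $S\le1$.* Let $W=(V+V^\top)/2$. Its quadratic form vanishes on $\ker V$, which has codimension at most $d$. So $W$ has at most $d$ positive eigenvalues. Write $f_{ij}=f(\langle y_i,x_j\rangle^2)$. Cauchy–Schwarz gives $V_{ij}^2/f_{ij}+V_{ji}^2/f_{ji}\ge4W_{ij}^2/(f_{ij}+f_{ji})$, and hence
$$\mathcal E\ge\sum_{i,j}\frac2{f_{ij}+f_{ji}}\,W_{ij}^2 .$$

Define $z_i=(y_i+\mathrm i\,x_i)/\sqrt2$, $\zeta_{ij}=z_i^\top\bar z_j$ and $\xi_{ij}=z_i^\top z_j$. Then $\zeta_{ii}=1$, $\xi_{ii}=0$, and
$$\langle y_i,x_j\rangle=\operatorname{Im}\xi_{ij}-\operatorname{Im}\zeta_{ij},\qquad\langle y_j,x_i\rangle=\operatorname{Im}\xi_{ij}+\operatorname{Im}\zeta_{ij}.$$
For $|\beta|=|\beta'|=1$, the vectors $\sqrt2\operatorname{Re}(\beta z_i)$ and $\sqrt2\operatorname{Re}(\beta'z_j)$ have unit norm and inner product $\operatorname{Re}(\beta\bar\beta'\zeta_{ij}+\beta\beta'\xi_{ij})$. Choosing the two phases shows that $|\zeta_{ij}|+|\xi_{ij}|\le1$.

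For $l\ge1$, the matrix $K^{(l)}_{ij}=\operatorname{Re}(\zeta_{ij}^{2l}+\xi_{ij}^{2l})$ is the Gram matrix of the unit vectors $\sqrt2\operatorname{Re}(z_i^{\otimes2l})$. Lemma 5 and (6) give
$$\frac2{f_{ij}+f_{ji}}\ge(2\alpha_0-1)+\sum_{l\ge1}\alpha_l\big(1+K^{(l)}_{ij}\big).$$
The coefficients $2\alpha_0-1,\alpha_1,\alpha_2,\dots$ are nonnegative and sum to $\alpha_0$. Lemma 4, applied to each term, gives $\mathcal E\ge\alpha_0(\operatorname{tr}V)^2/d$. This is the claim, since $\alpha_0=4/c_S^2$.

*The case $S>1$.* The unit vectors $X_j=x_j\otimes x_j$ and $X_i'=y_i\otimes y_i$ satisfy $\langle X_i',X_j\rangle=\langle y_i,x_j\rangle^2$. Fix $\ell\ge0$, let $Z$ be a standard Gaussian vector, and set
$$p_i=e^{-\sqrt\ell\langle Z,X_i'\rangle/2-\ell/4},\qquad q_j=e^{\sqrt\ell\langle Z,X_j\rangle/2-\ell/4}.$$
Then $\mathbb E\,p_i^2q_j^2=e^{-\ell\langle y_i,x_j\rangle^2}$ and $\mathbb E\,p_iq_i=e^{-\ell/4}$. The matrix $(p_iV_{ij}q_j)$ has rank at most $d$. The unweighted trace–rank inequality and Jensen's inequality give
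$$\sum_{i,j}e^{-\ell\langle y_i,x_j\rangle^2}V_{ij}^2\ge\frac1d\,\mathbb E\Big(\sum_ip_iq_iV_{ii}\Big)^2\ge\frac{e^{-\ell/2}(\operatorname{tr}V)^2}d .$$
Averaging over $\ell=\Lambda$ as in (5) yields $\mathcal E\ge h(1/2)(\operatorname{tr}V)^2/d$, and $h(1/2)=4/c_S^2$. $\square$

**Proof of Theorem 1.** Fix $\epsilon\in(0,1)$, and let $\Pi_\epsilon$ be the set of designs with all weights at least $\epsilon/|\mathcal B|$. For a finitely supported distribution $\mu$ on ties, let
$$F(\pi,\mu)=\int\|b\|^2_{H(\pi,\theta)^{-1}}\,d\mu(b,\theta).$$
By (B2), $\min_{\Pi_\epsilon}g=\sup_\mu\min_{\pi\in\Pi_\epsilon}F(\pi,\mu)$.

Given $\mu$, let $\mu'$ be $(1-\epsilon)\mu$ plus $\epsilon$ times the uniform distribution on the ties $(b,0)$. Denote its atoms by $(b_i,\theta_i)$, its weights by $\mu_i'$, and its first marginal by $\pi\in\Pi_\epsilon$. The matrix
$$V_{ij}=\sqrt{\mu_i'\mu_j'}\;b_i^\top H(\pi,\theta_i)^{-1}b_j$$
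has rank at most $d$ and trace $F(\pi,\mu')$. By the definition of $H$, we have $\sum_j\sigma'(\langle\theta_i,b_j\rangle)V_{ij}^2=V_{ii}$. Lemma 1 now reads $\operatorname{tr}V\ge(\operatorname{tr}V)^2/(c_S^2d)$. Hence
$$(1-\epsilon)F(\pi,\mu)\le F(\pi,\mu')\le c_S^2d .$$
So $g(\pi^\star)\le c_S^2d/(1-\epsilon)$, and we let $\epsilon\to0$. $\square$

**Proof of Lemma 2.** We work in the span of $\mathcal B_\Theta$. Let $\kappa=\cosh^2S$. By (1), any two values of $\sigma'$ on $[-2S,2S]$ are within a factor $\kappa$. Each $b\in\mathcal B_\Theta$ belongs to a tie, so $\|b\|_{H_\star^{-1}}\le U:=\sqrt{\kappa G}$. Put $x=\log(2/\delta)$ and $\beta=\sqrt d+\sqrt{2x}$, so that $\omega=U\beta/\sqrt T$. Define
$$Z=\frac1T\sum_t\big(Y_t-\sigma(\langle\theta^\star,B_t\rangle)\big)B_t,\qquad\widehat H=\frac1T\sum_t\sigma'(\langle\theta^\star,B_t\rangle)B_tB_t^\top .$$

The vector $TH_\star^{-1/2}Z$ is a sum of $T$ i.i.d. centered vectors with identity covariance and norm at most $U$. Its expected norm is at most $\sqrt{dT}$. By (B3), with probability at least $1-\delta/2$,
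$$\sqrt T\,\|Z\|_{H_\star^{-1}}\le\beta+\frac U{\sqrt T}\Big(\sqrt{2xd}+\frac x3\Big)\le\beta\Big(1+\frac\omega2\Big).$$
By (B4) with $L=U^2/4$, we have $\widehat H\succeq(1-\omega)H_\star$ except with probability at most $de^{-2\beta^2}\le\delta/2$. Assume both events hold.

Let $v=\hat\theta-\theta^\star$. Optimality of $\hat\theta$ over the convex set $\Theta$ gives
$$\frac1T\sum_t\big(\sigma(\langle\hat\theta,B_t\rangle)-\sigma(\langle\theta^\star,B_t\rangle)\big)\langle v,B_t\rangle\le\langle Z,v\rangle .$$
By the mean value theorem and (1), the left side is at least $v^\top\widehat Hv/\min(\kappa,e^\Delta)$. Therefore
$$\sqrt G\,\|v\|_{H_\star}\le\min(\kappa,e^\Delta)\,\frac{1+\omega/2}{1-\omega}\,\varepsilon .$$
This gives the second claim. The first follows from $\Delta\le U\|v\|_{H_\star}$. $\square$

**Proof of Theorem 2.** Let $\tau=\varepsilon\cosh^3S\ge\omega$, so that $C_S\varepsilon^2=25\tau^2$. There are three cases.

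- If $\omega>1/2$, then $\mathrm{Reg}\le2S\le8S\omega^2\le25\tau^2$.
- If $\omega\le1/2$ and $\tau>1/10$, Lemma 2 gives $\mathrm{Reg}\le\Delta\le5\tau/2\le25\tau^2$.
- If $\tau\le1/10$, Lemma 2 gives $\Delta\le7\tau/6$. By (4),
$$\mathrm{Reg}\le e^{7\tau/4}\,\frac{1+\tau/2}{1-\tau}\,\varepsilon\le(1+4\tau)\,\varepsilon\le\varepsilon+25\tau^2.$$
The middle inequality holds at $\tau=0$ and at $\tau=1/10$, and in between by convexity.

For the expectation, integrate this quantile bound over $\delta\in(0,1)$. By Minkowski's inequality, the $L^2(d\delta)$ norm of $\varepsilon$ is at most $\sqrt{G/T}\,(\sqrt d+\sqrt{2+2\log2})\le\bar\varepsilon$. $\square$

**Proof of Theorem 3.** Note that $d/\sqrt T=\lambda^{3/2}\to0$. Apply Lemma 2 to the first batch with $G=c_S^2d$ and $\delta=\lambda^3$. Then $\varepsilon=O(\lambda\sqrt{\log(1/\lambda)})=o(\sqrt\lambda)$. For small $\lambda$, it follows that $\theta^\star\in\Theta_1$ with probability at least $1-\lambda^3$. The opposite event contributes at most $2S\lambda^3=o(d/\sqrt T)$ to the expected regret.

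For $b\in\mathcal B_{\Theta_1}$ and $\theta\in\Theta_1$, we have $|\langle\theta,b\rangle|\le2\sqrt\lambda$. By (B1) applied to $\mathcal B_{\Theta_1}$, the second design has $g\le d/\sigma'(2\sqrt\lambda)=(4+o(1))d$. Conditionally on the first batch, apply Theorem 2 to the remaining $(1-o(1))T$ labels. $\square$

**Proof of Proposition 1.** It suffices to reach a factor $1+O(\epsilon)$ for small $\epsilon$. Restricting to $\Pi_\epsilon$ costs a factor at most $1/(1-\epsilon)$. On $\Pi_\epsilon$, the convex functions $\pi\mapsto\|b\|^2_{H(\pi,\theta)^{-1}}$ have gradients bounded by a polynomial in $|\mathcal B|$, and $g\ge4$. Projected subgradient descent therefore needs polynomially many steps, provided that for given $\pi$ and $b$ we can maximize over $\theta\in b^\perp\cap\mathrm B(0,S)$ within a factor $1+O(\epsilon)$.

Let $\Sigma=H(\pi,0)$ and $w_c=\Sigma^{-1/2}c/2$ for $c\in\mathcal B$, so that $\sum_c\pi(c)w_cw_c^\top=I$. Put $v_0=w_b/\|w_b\|$ and
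$$Q(\theta)=\sum_c\pi(c)\tanh^2(\langle\theta,c\rangle/2)\,w_cw_c^\top,\qquad0\preceq Q(\theta)\preceq\tanh^2(S)\,I .$$
Then
$$\|b\|^2_{H(\pi,\theta)^{-1}}\big/\|b\|^2_{\Sigma^{-1}}=\sum_{l\ge0}v_0^\top Q(\theta)^lv_0\ge1 .$$
Truncate the series at an order $L=L(S,\epsilon)$ for which the error is at most $\epsilon$. For $\|v\|\le1$,
$$\|(Q(\theta)-Q(\theta'))v\|\le\|\theta-\theta'\|_{M_v},\qquad M_v=\tfrac14\sum_c\pi(c)\langle w_c,v\rangle^2cc^\top,\qquad\operatorname{tr}M_v\le1 .$$
In particular, the truncated series is $L^2$-Lipschitz in $\theta$.

Take $\gamma=\epsilon/(4L^2S)$. Let $E_v$ be the span of the eigenvectors of $M_v$ with eigenvalue above $\gamma^2$, so that $\dim E_v\le\gamma^{-2}$. Fix a $\gamma S$-net of $E_v\cap\mathrm B(0,S)$. Let $\theta_v$ be the net point nearest to the projection of $\theta$ on $E_v$, and define $v_{l+1}=Q(\theta_{v_l})v_l$. By induction, $\|Q(\theta)^lv_0-v_l\|\le2l\gamma S$.

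The possible sequences $(v_l)_{l\le L}$ can be enumerated, and their number is bounded in terms of $S$ and $\epsilon$. Let $E$ be spanned by $b$ and all the spaces $E_{v_l}$ that occur. A feasible $\theta$ and its projection on $E$ generate the same sequence, and the projection is feasible too. Their truncated values differ by at most $4L^2\gamma S=\epsilon$. It is thus enough to search an $\epsilon/L^2$-net of $E\cap b^\perp\cap\mathrm B(0,S)$, whose size depends only on $S$ and $\epsilon$. $\square$

### A.3 Proofs for Section 4

**Proof of Lemma 3.** Let $\ell=S\eta/\sqrt k$. Draw $\vartheta\in[-\ell,\ell]^k$ from the density $q(\vartheta)=\prod_j\ell^{-1}\cos^2(\pi\vartheta_j/(2\ell))$, and set $\theta^\star=(S\sqrt{1-\eta^2}\,y,\vartheta)\in\mathrm B(0,S)$. The reward gap between the two actions of $\mathcal A(x,u)$ is
$$2S(1-\eta^2)\langle y,x\rangle+2\eta\langle\vartheta,u\rangle,\tag{9}$$
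which is within $4\lambda$ of $2S\langle y,x\rangle$.

*Step 1: small regret confines the parameter.* Fix the data and the internal randomness of the procedure. The recommendations are then fixed, and we define
$$r(\vartheta)=\frac{\mathrm{Reg}+2S/T}{2\eta\rho}.$$
Given $\vartheta\ne\vartheta'$, apply richness with
$$u'=\rho\,\frac{\vartheta-\vartheta'}{\|\vartheta-\vartheta'\|},\qquad s=-\frac{\eta\langle\vartheta+\vartheta',u'\rangle}{2S(1-\eta^2)},\qquad|s|\le2\eta^2 .$$
This gives a prompt whose gaps (9) under $\vartheta$ and $\vartheta'$ are within $2S/T$ of $\eta\rho\|\vartheta-\vartheta'\|$ and $-\eta\rho\|\vartheta-\vartheta'\|$ respectively. Whichever action is recommended there, $\max(r(\vartheta),r(\vartheta'))\ge\|\vartheta-\vartheta'\|/2$.

So the set $\{r\le z\}$ has diameter at most $2z$. By the isodiametric inequality, its volume is at most $\Omega_kz^k$, where $\Omega_k$ is the volume of the unit ball of $\mathbb R^k$. Hence $\int e^{-\tau r(\vartheta)}d\vartheta\le\Omega_k\,k!\,\tau^{-k}$ for every $\tau>0$.

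*Step 2: from volume to Fisher information.* Let $p$ be the posterior density of $\vartheta$. It is $q$ times a smooth positive function. Write $\bar r=\int rp$. By (B5) and Gibbs' inequality,
$$\frac k2\log\frac{2\pi ek}{J(p)}\le-\int p\log p\le\tau\bar r+\log(\Omega_k\,k!\,\tau^{-k}).$$
Take $\tau=k/\bar r$. Stirling's bounds $\Omega_k\le(2\pi e/k)^{k/2}/\sqrt{\pi k}$ and $k!\le e\sqrt k\,(k/e)^k$ give
$$\bar r\ge\frac{e^{-1/k}\,k}{\sqrt{J(p)}}\ge\frac{k-1}{\sqrt{J(p)}} .$$
By Jensen's inequality, $\mathbb E\,r\ge(k-1)/\sqrt{\mathbb E\,J(p)}$.

*Step 3: the expected information.* The gradient of $\log p$ is $\nabla\log q$ plus the sum over $t$ of $\pm2\eta\,(Y_t-\sigma(\langle\theta^\star,B_t\rangle))\,u_t$. Given $\vartheta$, these terms are martingale differences. Using (1) and (9),
$$\mathbb E\,J(p)\le J(q)+4\eta^2\,Te^{4\lambda}\iota(y).$$
Finally, $J(q)=k\pi^2/\ell^2=4\eta^2\cdot\pi^2k^2/(4\lambda^2)\le4\eta^2\cdot3\lambda T$. Substituting into Step 2 bounds the Bayes regret from below, and hence the worst-case regret. $\square$

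**Proof of Theorem 4.** All nets below have mesh $1/(2T)$. In each case $\lambda\to0$, $\rho\to1$ and $k/d\to1$. Lemma 3 then gives a regret of at least $(1-o(1))\,d/\sqrt{T\iota(y)}$, so it suffices to bound $\iota(y)$ for a suitable $y$.

*Adaptive procedures.* Take $m=2$ and $\rho=1$. Let $\mathcal P$ be the product of a net of the unit circle and a net of the unit sphere of $\mathbb R^k$. It is $(y,1)$-rich for every unit $y$, and $\iota(y)\le1/4$.

*Offline procedures, first bound.* Use the same instance. The law of $(x_t)$ does not depend on the parameter, so the average of $\iota(y)$ over the unit circle is $\bar\sigma_S$. Some $y$ has $\iota(y)\le\bar\sigma_S$.

*Offline procedures, second bound.* Let $M=\lfloor\sqrt d\rfloor$, $m=M+1$ and $\rho=1$. For an orthonormal basis $e_0,\dots,e_M$ and $1\le i\le M$, put
$$y_i=\frac{e_0-e_i}{\sqrt2},\qquad x_i(s)=\sqrt{1-s^2}\,\frac{e_0+e_i}{\sqrt2}+s\,y_i .$$
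Let $\mathcal P$ consist of the pairs $(x_i(s),u)$, with $s$ in a net of $[-2\eta^2,2\eta^2]$ and $u$ in a net of the unit sphere. It is $(y_j,1)$-rich for every $j$. For $j\ne i$, we have $\langle y_j,x_i(s)\rangle=1/2+o(1)$. Averaging over $j$ shows that some $y_j$ has $\iota(y_j)\le\sigma'(S)+1/(4M)+o(1)$, and $\sigma'(S)^{-1/2}=2\cosh(S/2)$.

*D-optimal designs.* Take $m=2$ and $\rho^2=1-d^{-1/2}$, and fix a unit vector $y$. Start from the product of a net of the unit circle and a net of the sphere of radius $\rho$. Add $k$ special prompts $(y,e_j)$, where $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$.

Let $\pi$ be D-optimal and $\Sigma=\sum_b\pi(b)bb^\top$. If $b$ is the comparison of the $j$-th special prompt, (B1) gives
$$d\ge\|b\|^2_{\Sigma^{-1}}\ge\frac{b_{2+j}^2}{\Sigma_{2+j,\,2+j}}=\frac1{\mathbb E_\pi\,u_j^2}.$$
Summing over $j$ gives $\mathbb E_\pi\|u\|^2\ge1-2/d$. The special prompts have $\|u\|^2=1$ and the others have $\|u\|^2=1-d^{-1/2}$. So the others have total mass at most $2/\sqrt d$. Hence $\iota(y)\le\sigma'(2S)+1/(2\sqrt d)$, and $\sigma'(2S)^{-1/2}=2\cosh S$. $\square$

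## B Supplementary Theorems

**(B1) Kiefer and Wolfowitz (1960).** Let $\mathcal B$ be finite with a span of dimension $d'$. If $\pi$ is D-optimal and $\Sigma=\sum_b\pi(b)bb^\top$, then $\max_{b\in\mathcal B}\|b\|^2_{\Sigma^{-1}}=d'$.

**(B2) Fan (1953).** Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If $F$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

**(B3) Bousquet (2002), for linear functionals.** Let $Z$ be the norm of a sum of $T$ i.i.d. centered vectors with identity covariance and norm at most $U$. For $x>0$, with probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\sqrt{2x(T+2U\,\mathbb EZ)}+Ux/3 .$$

**(B4) Tropp (2012).** Let $X_1,\dots,X_T$ be independent symmetric matrices of size at most $d$, with $0\preceq X_t\preceq LI$ and $\mathbb EX_t=I$. For $\omega\in(0,1)$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_tX_t\Big)\le(1-\omega)T\Big)\le d\,e^{-\omega^2T/(2L)} .$$

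**(B5) Stam (1959), in its $k$-dimensional form.** Let $p$ be a compactly supported density on $\mathbb R^k$ with $\sqrt p$ Lipschitz, and let $J(p)=\int\|\nabla p\|^2/p$. Then
$$-\int p\log p\ge\frac k2\log\frac{2\pi ek}{J(p)} .$$
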